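# SoftSignSGD (S3) Without Trajectory Assumptions: Exact Complexity for Every Momentum Order and Noise Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftSignSGD (S3) divides a Nesterov momentum by a $p$-th order momentum with the same averaging coefficient. Its $O(T^{-1/4})$ guarantee assumes that every coordinate of every update stays bounded away from zero, which fails even for Gaussian noise. We remove this assumption and determine the worst-case behavior of the unmodified algorithm. *First*, we prove a bound for every $p\ge1$ under generalized smoothness and a finite $\alpha$-th noise moment, $1<\alpha\le2$. *Second*, we prove lower bounds for all constant learning rates and momentum coefficients. After tuning, the bounds match in accuracy, dimension, smoothness, initial gap and noise level, including logarithmic factors. Under finite variance the exact rate exponent is $1/(3\max\{p,2\}+1)$, and in general S3 can be tuned to converge uniformly if and only if $\alpha\ge2p/(p+1)$. *Third*, we show that mini-batches restore the optimal sample exponent for every $p$.

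**Index Terms:** Optimizer, SoftSignSGD, heavy-tailed noise, lower bound.

## I. Introduction

Adam [2] is the standard optimizer for large neural networks. Peng et al. [1] proposed S3 as a more stable alternative. It uses one averaging coefficient for the numerator and denominator, a $p$-th order denominator, and a Nesterov correction. It has no bias correction, clipping or additive stabilizer.

Their main result [1, Theorem 4] bounds the average expected $\ell_1$ gradient norm by $O(U_{\max}T^{-1/4})$, provided that the update $n_t/b_t$ satisfies
$$|n_t^{(j)}|/b_t^{(j)}\ge 1/U_{\max}\qquad\text{for all }t,j. \tag{1}$$
This is a condition on the trajectory. With Gaussian noise and positive momentum, the ratio is arbitrarily small with positive probability at the second step, so no finite $U_{\max}$ exists. The result therefore leaves open whether the assumptions on the problem imply convergence, at what rate, and how the rate depends on $p$.

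Our contributions are the following.

- We prove a convergence bound without (1), for every $p\ge1$ and for noise that may have infinite variance. The same proof recovers the rate of [1] from an averaged form of (1).
- We determine the iteration complexity of optimally tuned S3 up to constants. Under finite variance it is, apart from explicit logarithms, $\epsilon^{-7}$ for $p\le2$ and $\epsilon^{-10}$ for the value $p=3$ used in [1]. Thus no constant tuning attains $T^{-1/4}$ without (1).
- We find the exact convergence boundary $\alpha=2p/(p+1)$ and the logarithmic rate on it.
- We show that mini-batch S3 needs only $O(\epsilon^{-4})$ samples under finite variance, again without (1).

## II. Related Work

**Convergence of Adam.** Défossez et al. [3] and Wang et al. [4] analyze Adam with a denominator memory much longer than the numerator memory. Li, Dong and Lin [5] obtain an $O(\sqrt d\,T^{-1/4})$ rate in $\ell_1$ for AdamW with a suitably chosen stabilizer. S3 has neither separate memories nor a stabilizer. The kinetic energy $m^2/\sqrt v$ appears in the continuous-time analysis of Barakat and Bianchi [6]. Our Theorem 1 is a discrete counterpart for all $p$, with no discretization error. Our tracking estimate follows Cutkosky and Mehta [7] and [1].

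**Heavy-tailed Noise.** The benchmark sample complexity is $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ [8], [9]. Its exponent is attained by sign methods [10] and by suitably configured Adam [11], [12]. Liu proves convergence for $\alpha>4/3$ for AdaGrad [13], and for randomly scaled Adam with $\beta_1=\beta_2$ under a relaxed stationarity criterion [14]. The value $4/3$ is the $p=2$ point of our boundary. Jin et al. [15] find sharp squared-gradient rates for Adam with fixed $\beta_1$ and $\beta_2=1-1/T$.

**Lower Bounds for Adaptive Methods.** Reddi et al. [16] showed that rare large gradients can drive Adam uphill. Kim and Fan [11] let an uphill coordinate offset the progress of the others, and obtain $\Omega(T^{-(\alpha-1)/(2\alpha)})$ in growing dimension. Jin et al. [15] combine uphill motion with symmetric shocks of probability about $1/t$. Lemmas 7–9 use these ideas. At $\alpha=2$, the bounds in [11] and [15] are consistent with the optimal rate. To go beyond them we use a new construction, Lemma 10, which exploits the shared memory of S3.

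## III. Rethinking the Update of S3

We minimize $F(x)=\mathbb E_\zeta f(x;\zeta)$ over $\mathbb R^d$. All operations below are coordinatewise, and $0/0=0$.

**Algorithm 1 (S3 [1]).** Fix $\gamma>0$, $\beta\in[0,1)$ and $p\ge1$. Set $m_0=s_0=0$. For $t=1,\dots,T$, draw $g_t=\nabla f(x_t;\zeta_t)$ and compute
$$
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t,& s_t&=\beta s_{t-1}+(1-\beta)|g_t|^p,\\
n_t&=\beta m_t+(1-\beta)g_t,& b_t&=\big(\beta s_t+(1-\beta)|g_t|^p\big)^{1/p},\\
u_t&=n_t/b_t,& x_{t+1}&=x_t-\gamma u_t.
\end{aligned}
$$

Write $W=1/(1-\beta)$ for the memory length. Then
$$n_t=\sum_{i\le t}w_{t,i}g_i,\qquad b_t^p=\sum_{i\le t}w_{t,i}|g_i|^p,$$
where $w_{t,t}=(1+\beta)/W$ and $w_{t,i}=\beta^{t-i+1}/W$ for $i<t$. The weights sum to $1-\beta^{t+1}$, so $|u_t|\le1$.

A single update may point against the current gradient. The cumulative alignment, however, is always nonnegative.

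**Theorem 1.** *In each coordinate, for every input sequence and every $T$,*
$$\sum_{t=1}^T g_tu_t\ge\Big(1-\frac1{2p}\Big)\sum_{t=1}^T\frac{n_t^2}{b_t},\qquad\quad \sum_{t=1}^T\frac{m_t^2}{s_t^{1/p}}\le\sum_{t=1}^T\frac{n_t^2}{b_t}.$$

This takes the place of (1). Two errors remain. The correlation between $u_t$ and the current noise is small only when $W$ is large. The lag of $n_t$ behind the true gradient is small only when $\gamma W$ is small. The next section shows that both errors are unavoidable.

## IV. Theoretical Convergence Analysis

Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn.

**Assumption 1.** [Bounded gap] $F(x_1)-\inf F\le\Delta$.

**Assumption 2.** [Generalized smoothness] Whenever $\|x-y\|_2\le R$,
$$\|\nabla F(y)-\nabla F(x)\|_2\le(L_0+L_1\|\nabla F(x)\|_2)\|x-y\|_2.$$

**Assumption 3.** [Unbiased noise with a finite moment] For some $\alpha\in(1,2]$,
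$$\mathbb E_tg_t=\nabla F(x_t),\qquad \mathbb E_t\|g_t-\nabla F(x_t)\|_2^\alpha\le\sigma^\alpha.$$

For $\alpha=2$ these are the assumptions of [1]. Define
$$G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_1,\qquad \Sigma=\sqrt d\,\sigma,$$
$$a=1-\frac1\alpha,\qquad\theta=\Big(\frac1\alpha-\frac1p\Big)_+,\qquad\kappa=a-\theta,$$
$$\lambda(w)=1+\Big(1-\frac1p\Big)\log w,\qquad \lambda_d=\max\{1,\lambda(W)-\log d\}.$$
Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $p$ and $\alpha$.

**Theorem 2.** *Under Assumptions 1–3, suppose that $T\ge W\log(eW)$, $\gamma\sqrt d\le R$ and $\gamma WdL_1\le c$. Then*
$$G_T\lesssim\frac{\Delta}{\gamma T}+\sqrt{\frac{\Sigma W^\theta\Delta}{\gamma T}}+\frac{\Sigma}{\sqrt{W^\kappa\lambda_d^{\,a}}}+\gamma WdL_0+\frac{W\|\nabla F(x_1)\|_1}{T}. \tag{2}$$

Let $\mathcal R(T,\gamma,\beta)$ be the supremum of $G_T$ over all problems satisfying Assumptions 1–3. Let $T_\epsilon$ be the least $T$ for which some $(\gamma,\beta)$ gives $\mathcal R(T,\gamma,\beta)\le\epsilon$. Note that $\kappa$ has the sign of $\alpha-2p/(p+1)$.

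**Theorem 3.** *Fix $d\ge6$, $L_1\ge0$ and positive $\Delta,L_0,\sigma,R$.*

*(1) If $\alpha>2p/(p+1)$, then for all sufficiently small $\epsilon$, with $Q=\Sigma/\epsilon$,*
$$T_\epsilon\asymp\frac{dL_0\Delta}{\epsilon^2}\,Q\,W_*^{1+\theta},\qquad W_*=\Big(\frac{Q^2}{\lambda(Q)^a}\Big)^{1/\kappa}.$$
*This is attained with $W\asymp W_*$ and $\gamma\asymp\epsilon/(WdL_0)$.*

*(2) If $\alpha=2p/(p+1)$, then for all sufficiently large $T$,*
$$\inf_{\gamma,\beta}\mathcal R(T,\gamma,\beta)\asymp\Sigma(\log T)^{-a/2}.$$

*(3) If $\alpha<2p/(p+1)$, then $\mathcal R(T,\gamma,\beta)\gtrsim\sqrt d\min\{\sigma,\sqrt{L_0\Delta}\}$ for all $T,\gamma,\beta$.*

*The lower bounds hold already for globally $L_0$-smooth $F$ and $g_t=\nabla f(x_t;\zeta_t)$ with i.i.d. $\zeta_t$. The thresholds on $\epsilon$ and $T$ may depend on all the fixed parameters.*

**Corollary 4.** *Fix any $p\ge1$, $\alpha\in(1,2]$ and $\beta\in[0,1)$. Let $g_t$ average $S\asymp Q^{1/a}$ conditionally independent samples, and take $\gamma\asymp\epsilon/(dL_0)$. For sufficiently small $\epsilon$, S3 achieves $G_T\le\epsilon$ with*
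$$ST\lesssim\frac{dL_0\Delta}{\epsilon^2}\Big(\frac{\sqrt d\,\sigma}{\epsilon}\Big)^{\alpha/(\alpha-1)}$$
*samples. Here the constants may also depend on $\beta$.*

**Remark 1 [Finite Variance].** For $\alpha=2$, Theorem 3 reads as follows.

| Momentum order | Order of $T_\epsilon\big/(dL_0\Delta\,\epsilon^{-2})$ | Rate exponent |
|---|---|---|
| $p=1$ | $Q^5$ | $1/7$ |
| $1<p\le2$ | $Q^5/\log Q$ | $1/7$ |
| $p>2$ | $Q^{3p-1}/(\log Q)^{(3p-2)/4}$ | $1/(3p+1)$ |

The schedule of [1] is $W=\sqrt T$ and $\gamma=1/(L_0T^{3/4})$. By Theorem 2 and Lemma 9, its exact exponent is the smaller value $1/(4\max\{p,2\})$.

**Remark 2 [Recovering the Conditional Rate].** Suppose only that
$$\sum_{t,j}\mathbb E|n_t^{(j)}|\le U\sum_{t,j}\mathbb E\big[(n_t^{(j)})^2/b_t^{(j)}\big].$$
This follows from (1) with $U=U_{\max}$. For $\alpha=2$ and the schedule of [1], inequalities (5) and (6) below then give $G_T=O(UT^{-1/4})$.

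**Remark 3 [Optimal Sample Exponent].** For $\alpha=2$, Corollary 4 gives error $O\big(\sqrt d\,(L_0\Delta\sigma^2/(ST))^{1/4}\big)$. This has the optimal exponent of [8], with no $U_{\max}$, and with $\sqrt d$ where the bound of [1] has $d$. Large batches are a standard device for sign methods [17]. Theorem 3 shows that S3 cannot reach this exponent with single samples.

## V. Conclusion and Discussion

We have replaced the conditional guarantee for S3 by an unconditional one and shown that it is tight after tuning. The shared memory must be long to control bias, and this forces a small learning rate. Orders $p>\alpha$ add a further cost, and mini-batches remove both.

The lower bounds concern parameters that are constant during a run, although they may depend on $T$ and on all problem constants. The hard instance depends on $(T,\gamma,\beta)$. We do not settle time-varying schedules or tightness in dimensions below six.

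## Appendix: Theoretical Proofs

Besides Bernstein's inequality, we use two classical results.

- The von Bahr–Esseen inequality [18]: martingale differences $Y_i$ satisfy $\mathbb E|\sum_iY_i|^\alpha\le2\sum_i\mathbb E|Y_i|^\alpha$ for $1\le\alpha\le2$.
- The maximal ergodic inequality [19]: a stationary nonnegative sequence satisfies $\Pr(\sup_tt^{-1}\sum_{i=1}^tY_i>x)\le\mathbb EY_1/x$.

### A. Proof of Theorem 1

For $\beta=0$ all the sums equal $\sum_t|g_t|$. Let $\beta>0$, and discard leading zero inputs, so that $s_t>0$ for $t\ge1$.

Put $\Phi(m,s)=m^2/(2s^{1/p})$ and $\Phi(0,0)=0$. The function $m^2/y$ is jointly convex and nonincreasing in $y>0$, and $s^{1/p}$ is concave. Also $\Phi\to0$ along rays into the origin. Hence $\Phi$ is convex on $\{s>0\}\cup\{(0,0)\}$.

Let $z_t=(m_t,s_t)$, $\hat z_t=(n_t,b_t^p)$ and $e_t=z_t-z_{t-1}$. The recursions give
$$\hat z_t=z_t+\beta e_t,\qquad (g_t,|g_t|^p)-\hat z_t=\beta^2We_t.$$
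The slope of a convex function is nondecreasing along a line, so $\Phi(z_t)-\Phi(z_{t-1})\le\nabla\Phi(\hat z_t)\cdot e_t$. Therefore
$$
\begin{aligned}
\beta^2W\big(\Phi(z_t)-\Phi(z_{t-1})\big)&\le u_t(g_t-n_t)-\frac{n_t^2}{2pb_t^{p+1}}\big(|g_t|^p-b_t^p\big)\\
&\le u_tg_t-\Big(1-\frac1{2p}\Big)\frac{n_t^2}{b_t}.
\end{aligned}
$$
Summing proves the first claim. Convexity also gives $(1+\beta)\Phi(z_t)\le\Phi(\hat z_t)+\beta\Phi(z_{t-1})$, and summing proves the second. ∎

### B. Auxiliary Lemma for the Upper Bound

Write $h_t=\nabla F(x_t)$, $\xi_t=g_t-h_t$ and $\sigma_0=\sigma/\sqrt d$. For an array $Y_t^{(j)}$ let $\langle Y\rangle=(dT)^{-1}\sum_{t,j}\mathbb EY_t^{(j)}$. The power mean inequality gives
$$\frac1d\sum_j\mathbb E_t|\xi_t^{(j)}|^\alpha\le\sigma_0^\alpha. \tag{3}$$
This is the only moment bound used for Theorem 2.

**Lemma 5.** *If $T\ge W\log(eW)$, then $\langle u\xi\rangle\le\frac18\langle n^2/b\rangle+C\sigma_0(W\lambda_d)^{-a}$.*

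**Proof.** By homogeneity take $\sigma_0=1$, and write $\lambda=\lambda_d$. If $W<2$, the claim follows from $|u|\le1$. Assume $W\ge2$, so that $\log(1/\beta)\le2/W$.

Fix a time and a coordinate. Put $m=m_{t-1}$, $s=s_{t-1}$ and $\eta=1-\beta^2\in[1/W,2/W]$. As a function of the current input, the update is
$$u(g)=\frac{\beta^2m+\eta g}{(\beta^2s+\eta|g|^p)^{1/p}}=u(0)(1-r(g))^{1/p}+\operatorname{sgn}(g)\,\eta^{1-1/p}r(g)^{1/p},$$
where $r(g)=\eta|g|^p/(\beta^2s+\eta|g|^p)$ and $|u(0)|\le|m|/s^{1/p}\le1$. Consequently
$$|u(g)-u(0)|\le2r(g)+\eta,\qquad|u(g)-u(g')|\le|u(0)|+2\eta^{1-1/p}. \tag{4}$$
Differentiation also gives $|du/dg|\le2/|g|$ for $g\ne0$.

Let $g'$ be a conditionally independent copy of $g=g_t$, and let $E=|g-g'|$. Then
$$\langle u\xi\rangle=\tfrac12\big\langle(u(g)-u(g'))(g-g')\big\rangle\le\tfrac12\big\langle E\,|u(g)-u(g')|\big\rangle.$$
We split the last average at $M=W^{1/\alpha}/\lambda$.

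*Case $E\le M$.* Let $\bar g=\max\{|g|,|g'|\}$ and $J=(M/W,2MW)$. If $\bar g\le M/W$, the integrand is at most $4M/W$. If $\bar g\ge2MW$, the derivative bound makes it at most $2M/W$. Otherwise (4) bounds it by $M(4r(\bar g)+2\eta)$. This case therefore contributes at most
$$CM\big(1/W+\langle r(g)\mathbf 1\{|g|\in J\}\rangle\big).$$

Let $\tilde s_t\le s_t$ be the moving average of $|g_t|^p\mathbf 1\{|g_t|\in J\}$, and set $q_t=\tilde s_t+(M/W)^p/W$. Always $q_t\ge\beta q_{t-1}$. When $|g_t|\in J$, the denominator of $r(g_t)$ is at least $\tilde s_t/2\ge q_t/4$, and its numerator is at most $2(q_t-\beta q_{t-1})$. Hence
$$r(g_t)\mathbf 1\{|g_t|\in J\}\le8\log\frac{q_t}{\beta q_{t-1}}.$$
This telescopes, as in [3]. Since $q_T/q_0\le1+W(2W^2)^p$ and $T\ge W\log(eW)$, its time average is $O(1/W)$. The contribution is $O(M/W)=O(W^{-a}/\lambda)$.

*Case $E>M$.* Put $\chi=\mathbb E_t[E\,\mathbf 1\{E>M\}]\le M^{1-\alpha}\mathbb E_tE^\alpha$. By (3),
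$$\langle\chi\rangle\le4\lambda W^{-a},\qquad\chi\le4d\lambda W^{-a}.$$
This finishes the proof if $\lambda$ is below an absolute constant. Otherwise $W^{1-1/p}=de^{\lambda-1}$, and we use the second bound in (4). Its term $2\eta^{1-1/p}$ contributes $O(\lambda e^{-\lambda}W^{-a})$. For the term $|u(0)|$, set $K=d\lambda^3W^{-a}$.

Where $s^{1/p}\ge K$, Young's inequality gives
$$|u(0)|\chi\le\frac{m^2}{4s^{1/p}}+\frac{\chi^2}K.$$
By Theorem 1 this averages to at most $\frac14\langle n^2/b\rangle+16W^{-a}/\lambda$.

Where $s^{1/p}<K$, Hölder's inequality and the symmetry of $g,g'$ bound the contribution by
$$C\big\langle\mathbf 1\{|g_t|>M/2,\ s_{t-1}^{1/p}<K\}\big\rangle^a.$$
If this indicator equals one at times $t<t'$ in one coordinate, then $\beta^{t'-t}(M/2)^p/W<K^p$. For large $\lambda$ this yields
$$\frac{2(t'-t)}W\ge p\log\frac{e^{\lambda-1}}{2\lambda^4}\ge\frac\lambda2.$$
The fraction of such times is thus at most $4/(W\lambda)+1/T\le5/(W\lambda)$. Adding the contributions proves the lemma. ∎

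### C. Proof of Theorem 2 and Corollary 4

All expectations below are finite, since the iterates are bounded and $n^2/b\le|n|$. Put
$$\bar L=L_0+L_1G_T,\qquad D=d\langle n^2/b\rangle,\qquad V=W\big(\|h_1\|_1/T+\gamma d\bar L\big).$$

Integrating Assumption 2 along a step gives
$$F(x_{t+1})\le F(x_t)-\gamma h_t\cdot u_t+\tfrac12\gamma^2d\,(L_0+L_1\|h_t\|_2).$$
Thus $d\langle hu\rangle\le\Delta/(\gamma T)+\gamma d\bar L/2$. Since $h=g-\xi$, Theorem 1 and Lemma 5 yield
$$D\lesssim\frac\Delta{\gamma T}+\frac VW+\Sigma(W\lambda_d)^{-a}. \tag{5}$$

Set $h_0=0$. Assumption 2 gives $T^{-1}\sum_t\mathbb E\|h_t-h_{t-1}\|_1\le V/W$, and the recursions give
$$h_t-n_t=\sum_{i\le t}\beta^{t-i+2}(h_i-h_{i-1})-\sum_{i\le t}w_{t,i}\xi_i.$$
Apply the von Bahr–Esseen inequality to the last sum, using (3) and $\sum_iw_{t,i}^\alpha\lesssim W^{1-\alpha}$. We obtain
$$G_T\le V+C\Sigma W^{-a}+d\langle|n|\rangle. \tag{6}$$

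Next, write $h_i=h_t-\sum_{i<l\le t}(h_l-h_{l-1})$ and use $\sum_{i<l}w_{t,i}\le\beta^{t-l}$. Minkowski's inequality gives
$$b_t\le|h_t|+\sum_{l\le t}\beta^{(t-l)/p}|h_l-h_{l-1}|+\Big(\sum_iw_{t,i}|\xi_i|^p\Big)^{1/p}.$$
The last term is at most $(\sum_iw_{t,i}^{\min\{1,\alpha/p\}}|\xi_i|^\alpha)^{1/\alpha}$, and these weights sum to $O(W^{\alpha\theta})$. Hence
$$d\langle b\rangle\le G_T+pV+C\Sigma W^\theta.$$

By Cauchy–Schwarz, $d\langle|n|\rangle\le\sqrt{D\cdot d\langle b\rangle}$. Substituting into (6) and applying Young's inequality,
$$G_T\lesssim V+\Sigma W^{-a}+D+\sqrt{\Sigma W^\theta D}.$$
Now insert (5). Because $a+\theta\le1$ and $1\le\lambda_d\le W$,
$$\sqrt{\Sigma W^{\theta-1}V}\le V+\Sigma W^{-a},\qquad(W\lambda_d)^{-a}\le W^{-a}\le(W^\kappa\lambda_d^a)^{-1/2}.$$
This gives (2) with an additional term $C\gamma WdL_1G_T$, which is absorbed on the left. Theorem 2 follows.

For a batch of size $S$, the von Bahr–Esseen inequality gives (3) with $\sigma_0$ replaced by $2\sigma_0S^{-a}$. Taking $T\asymp dL_0\Delta/\epsilon^2$ in (2) proves Corollary 4. ∎

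### D. Auxiliary Lemmas for the Lower Bounds

We first describe the noise by history-dependent rules, and then realize these rules with i.i.d. samples.

A *script* for $F:\mathbb R^5\to\mathbb R$ is a rule that, at each step and depending on past outcomes, either stops or draws $g_t$ from a law with finitely many outcomes. We require the following.

- Some coordinates may be declared *registers*. Their partial derivatives vanish wherever a draw is made. Their inputs are arbitrary functions of the past.
- In the remaining coordinates, $g_t$ is conditionally unbiased, and the noise vector has conditional $L^\alpha$ norm at most $1/4$.
- Distinct first outcomes give distinct points $x_2$. If $\beta=0$, there are no registers and the law depends only on the current point.

The *value* of a script is its $G_T$, with iterates after stopping counted as zero.

**Lemma 6.** *Let $N=\lfloor d/6\rfloor$. Suppose $F$ is $1$-smooth with initial gap at most $L_0\Delta/\sigma^2$, and a script run with learning rate $\gamma L_0\sqrt N/\sigma$ has value $G$. Then an $L_0$-smooth problem with i.i.d. samples shows that $\mathcal R(T,\gamma,\beta)\ge\sqrt N\sigma G/2$.*

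**Proof.** Suppose $\beta>0$. Add a sixth coordinate on which $F$ does not depend, and give it input $1$ at the first step. Afterwards its update is a continuous function of its input, with distinct limits at $\pm\infty$. For each of the finitely many later histories, in order of length, choose this input so that the coordinate takes a value not used before. The input may depend on the current outcome. The current point now determines the history.

Multiply all inputs to the registers and the sixth coordinate by one small positive constant. This does not change the trajectory. At each step, multiply them also by an independent variable equal to $1$ with probability $1-1/(2T)$, and to $1-2T$ otherwise. These inputs now have mean zero, and the total noise has $L^\alpha$ norm at most $1/2$. With probability at least $1/2$, independently of the script, all the multipliers equal $1$.

We thus have finitely many points, each with a centered noise law. For $\beta=0$ this holds from the start.

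Put $k=\sigma/\sqrt N$ and $\tilde F(x)=(k^2/L_0)\sum_{i=1}^NF(L_0x^{[i]}/k)$, where the $x^{[i]}$ are disjoint blocks of six coordinates. Unused coordinates receive input zero. This function is $L_0$-smooth with gap at most $\Delta$. Use the same noise, multiplied by $k$, in every block. This gives finitely many points $e\in\mathbb R^d$ with centered noises $\xi_e(\zeta)$ of $L^\alpha$ norm at most $\sigma/2$. Define
$$f(x;\zeta)=\tilde F(x)+\sum_e\big(1-\|x-e\|_2^2/r_0^2\big)_+^2\ \xi_e(\zeta)\cdot(x-e),$$
with $r_0$ so small that the supports are disjoint. The gradient of the term indexed by $e$ is centered, has norm at most $2\|\xi_e\|_2$, and equals $\xi_e$ at $e$. So Assumption 3 holds everywhere. When all multipliers equal $1$, every block follows the script, and the $\ell_1$ gradient norm is multiplied by $Nk=\sqrt N\sigma$. ∎

In the rest of this subsection, $\Delta$ and $\gamma$ denote the normalized gap and learning rate of Lemma 6. Put
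$$H_t=\min\{t,W\},\qquad H=H_T,\qquad A=(H\lambda(H))^{-a},\qquad B=H^\theta,$$
$$Z_t=1-\beta^{t+1},\qquad v_t=Z_t^{1-1/p},\qquad\bar\gamma=\gamma v_T,\qquad X_t=\gamma\sum_{i=1}^tv_i.$$
Let $\hat n_t,\hat b_t$ be the momenta formed with the probability weights $\hat w_{t,i}=w_{t,i}/Z_t$. Then $u_t=v_t\hat n_t/\hat b_t$ and $|u_t|\le v_t$. From $H_t/2\le WZ_t\le2H_t$ we get, for $t\le T$,
$$\frac{\beta^{t-i+1}}{2H_t}\le\hat w_{t,i}\le\frac{4\beta^{t-i}}{H_t},\qquad v_t\ge\frac{H_t}{4H}v_T. \tag{7}$$
Also $v_t$ is nondecreasing and $v_t/t$ is nonincreasing. Hence
$$X_t\ge\gamma tv_t/2,\qquad\text{and}\qquad X_{t-1}\ge\bar\gamma T/18\ \text{ if }t>T/2\text{ and }T\ge2. \tag{8}$$

The next lemma makes a coordinate $z$ climb. Its partial derivatives $h_t$ may depend on the past.

**Lemma 7.** *There are $c_0,c_1\in(0,1)$ with the following property. Let $0<\nu\le c_1A$, $h_t\in[0,\nu]$ and $z_1=0$. Let $I_t$ be i.i.d. Bernoulli variables with mean $\omega=c_0/(H\lambda(H))$, and use the input*
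$$g_t=-\nu+(h_t+\nu)I_t/\omega.$$
*This input is unbiased, with noise of $L^\alpha$ norm at most $1/8$. On an event $\mathcal E$ that depends only on the Bernoulli variables and has probability at least $3/4$, we have $z_{t+1}\ge X_t/6$ for all $t\le T$.*

**Proof.** The mean is $h_t$, and the noise norm is at most $4\nu\omega^{-a}$. So it suffices to choose $c_1$ after $c_0$.

Extend $I_t$ to an i.i.d. sequence on $\mathbb Z$, and define the stationary sequence $J_t=\sum_{i=0}^{T-1}\beta^iI_{t-i}$. Call $t$ *bad* if $J_t>j_0:=H(\omega/4)^p/4$. Put $q=1/(2p\lambda(H))$. Subadditivity of the $q$-th power and $\sum_{i<T}\beta^{qi}\le H/q$ give
$$\Pr(t\text{ is bad})\le j_0^{-q}\omega H/q=2pc_0\big[4^{p+1}c_0^{-p}H^{p-1}\lambda(H)^p\big]^q\le C\sqrt{c_0}.$$
The last step uses $H^{p-1}=e^{p(\lambda(H)-1)}$.

Let $\mathcal E$ be the event that $I_t=0$ for $1\le t\le H$ and that, for every $t$, at most $t/16$ of the times $1,\dots,t$ are bad. The maximal ergodic inequality gives $\Pr(\mathcal E)\ge3/4$ for small $c_0$.

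Write $g_i=\nu(-1+e_i)$, so $0\le e_i\le2I_i/\omega$. On $\mathcal E$, if $t$ is not bad, then $\sum_i\hat w_{t,i}e_i^p\le2^{-p}$. Indeed, the sum vanishes for $t\le H$, and for $t>H$ we apply (7). Thus $\hat n_t\le-\nu/2$ and $\hat b_t\le3\nu/2$, so $z$ increases by at least $\gamma v_t/3$. By (8),
$$z_{t+1}\ge\frac{X_t}3-\frac43\cdot\frac{\gamma v_tt}{16}\ge\frac{X_t}6.\qquad∎$$

The next lemma slows a coordinate $y$ down. Independently at each time $t$, declare a *spike* with probability $\omega_t=\min\{1,16/H_t\}$. Let $\xi_t$ have an independent uniform sign, with modulus $\omega_t^{-1/\alpha}/16$ at a spike and $1/16$ otherwise. Its $L^\alpha$ norm is at most $1/8$. Put $N_t=\sum_i\hat w_{t,i}\xi_i$.

**Lemma 8.** *Suppose $y$ has input $h_t+\xi_t$ with $|h_t|\le\mu\le1/32$.*

*(1) Always $\hat b_t\ge1/32$. If $\beta\ge1/2$ and there is a spike at $i\le t$, then $\hat b_t\gtrsim\beta^{(t-i)/p}H_i^{1/\alpha}H_t^{-1/p}$.*

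*(2) On an event $\mathcal B$ that depends only on $(\xi_t)$ and has probability at least $3/4$, we have $|N_t|\le CH_t^{-a}\log(eT)$ for all $t\le T$.*

*(3) $\mathbb E\sum_{t\le T}|y_{t+1}-y_t|\lesssim\bar\gamma T(\mu+H^{-a})/B$.*

**Proof.** Part (1) follows from $|h_i+\xi_i|\ge|\xi_i|/2$ and (7). The summands of $N_t$ are independent, centered and $O(H_t^{-a})$. Their total variance is $O(H_t^{-2a})$, since $\mathbb E\xi_i^2\lesssim H_t^{2/\alpha-1}$ and $\sum_i\hat w_{t,i}^2\le4/H_t$. Bernstein's inequality and a union bound give (2).

For (3), we claim that $\mathbb E\hat b_t^{-2}\lesssim H_t^{-2\theta}$. This is immediate if $\theta=0$ or $\beta<1/2$. Otherwise put $S_i=\sum_{i<l\le t}1/H_l$. Both $\beta^{-(t-i)}$ and $H_t/H_i$ are at most $e^{2S_i}$. Let $i^*$ be the last spike up to time $t$, which exists because $\omega_1=1$. Part (1) gives $\hat b_t^{-2}\lesssim H_t^{-2\theta}e^{8S_{i^*}}$. Since $\Pr(i^*\le i)\le e^{-16S_i}$, we have $\Pr(S_{i^*}\ge x)\le e^{-16x}$. The claim follows.

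Cauchy–Schwarz now gives $\mathbb E|u_t|\lesssim v_T(\mu+H_t^{-a})H_t^{-\theta}$. Sum over $t$, using $a+\theta<1$ and $\sum_tH_t^{-\vartheta}=O(TH^{-\vartheta})$ for fixed $0\le\vartheta<1$. ∎

Both scripts below use these two inputs with independent randomness. The signs of the first inputs reveal the first outcome, so distinct first outcomes give distinct points.

Let $\psi(0)=0$ and $\psi'(x)=\min\{1,(3/2+x/\Delta)_+\}$. Then $\psi\ge-\Delta$, and $\psi(x)=x$ for $x\ge-\Delta/2$. If $F_0(x_1)=0$, the function $\psi\circ F_0$ has gap at most $\Delta$ and smoothness constant at most
$$\sup\|\nabla F_0\|_2^2/\Delta+\operatorname{Lip}(\nabla F_0). \tag{9}$$

**Lemma 9.** *For all $T,\gamma,\beta$ there is a script, for a $1$-smooth function with gap at most $\Delta$, whose value is at least*
$$c\min\Big\{1,\ \sqrt\Delta,\ \sqrt{B\big(A+\Delta/(\bar\gamma T)\big)}\Big\}.$$

**Proof.** Let $\mu$ be a small constant $c'$ times this minimum, and let $\nu=\min\{c_1A,\sqrt\Delta/2\}$. Take $F=\psi(\nu z+\mu y)$, started at zero. It is $1$-smooth by (9). Use Lemma 7 for $z$, Lemma 8 for $y$, and zero inputs elsewhere. The case $T=1$ is immediate.

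Since $H^{-a}\le\min\{1,\sqrt{AB}\}$, we have $\mu(\mu+H^{-a})/B\le Cc'(\nu+\Delta/(\bar\gamma T))$. By Lemma 8(3) and Markov's inequality, with probability at least $1/2$ the event $\mathcal E$ holds and
$$\mu\max_t|y_t|\le Cc'(\nu\bar\gamma T+\Delta).$$
On $\mathcal E$, (8) gives $z_t\ge\bar\gamma T/108$ for $t>T/2$. For small $c'$ we conclude that $\nu z_t+\mu y_t\ge-\Delta/2$ at all these times. There $\partial_yF=\mu$, so the value is at least $\mu/4$. ∎

The last lemma rules out large learning rates. It applies short gradient pulses to $y$, with signs chosen so that the long momentum averages them out.

**Lemma 10.** *Let $\mu>0$, and suppose that*
$$k:=\frac{\mu^2}{AB}\ge1,\qquad\bar\gamma H\ge C\mu k^2,\qquad\mu\le c\min\{\sqrt\Delta,\ \log^{-2}(eT)\}.$$
*Then there is a script, for a $1$-smooth function with gap at most $\Delta$, whose value is $\gtrsim\mu$.*

**Proof.** We fix a small constant $c_2$ first, and then the constants $c,C$ in the hypothesis. Put
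$$P=\lceil c_2H/k\rceil,\quad\nu=c_1A,\quad\ell=\bar\gamma P,\quad\rho=\frac{\ell P}{20H},\quad\delta=\frac{\nu\ell}{48\mu}.$$
Since $HA\ge1$, we have $H/k\ge\mu^{-2}$. Thus $H$ is large, $\beta\ge1/2$ and $P\le2c_2H/k$. Moreover
$$\nu\le\mu^2,\qquad\ell\ge\rho\ge c_2^2C\mu/20,\qquad\delta/\rho\le\mu/c_2\le1/2. \tag{10}$$

*Step 1: the objective.* The coordinates are $y$, $z$, a clock $\tau$, and registers $q$ and $r$. Define
$$\phi(x)=(\sin x)_+^2,\qquad\Gamma(x)=x-\frac{\sin2\pi x}{2\pi},$$
$$\Pi=\mu\rho\,\phi\Big(\frac\tau\ell\Big)\sin^3\Big(\frac{\pi q}{2\rho}\Big)\sin\Big(\frac{y-\delta\Gamma(r/\rho)}\rho\Big),$$
$$F_0=\nu z-\nu\tau/12+\Pi,\qquad F=\psi\circ F_0.$$
By (10), $\nabla F_0$ is $O(\mu)$ and is $O(\mu/\rho)$-Lipschitz. Thus $F$ is $1$-smooth by (9).

Call the registers *parked* if $q\in\{0,\pm\rho\}$ and $r\in\rho\mathbb Z$. Their partial derivatives vanish when they are parked, and also when $\phi=0$. Define the lag $E=y/\delta-r/\rho$. We will maintain the following property.

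> $(\ast)$ Whenever $\phi\ne0$, the registers are parked, and either $q=0$ or $|E|\le2$.

Under $(\ast)$,
$$|\partial_\tau\Pi|\le\nu/24,\qquad|\Pi|\le\nu\ell/24,\qquad\partial_y\Pi=\vartheta\mu\phi\,q/\rho\ \text{ for some }\vartheta\in[\tfrac12,1]. \tag{11}$$

*Step 2: controlling the registers.* Start with $y=z=\tau=0$ and $q=r=\gamma v_1$. A first input of $1$ brings each register to zero and makes its $s$ positive. From then on, the input $-\beta^2m_{t-1}/(1-\beta^2)$ holds it still.

If a constant input $g$ is applied for $P$ steps, the displacement is continuous in $g$ and tends to $\mp X_P$ as $g\to\pm\infty$. By (7) and (8), $X_P\ge\ell P/(8H)>2\rho$. Hence any displacement of modulus at most $2\rho$ can be made exactly in $P$ steps.

*Step 3: the script.* Give $\tau$ its exact partial derivative, and use Lemmas 7 and 8 for $z$ and $y$. Stop if $(\ast)$ fails or $F_0<0$. Until then $\nabla F=\nabla F_0$.

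By (11), the clock input lies in $[-\nu/8,-\nu/24]$. So $\tau$ advances by between $\gamma v_t/3$ and $\gamma v_t$ per step. For $t\ge T/4$, the phase $\tau/\ell$ therefore advances by between $1/(12P)$ and $1/P$.

After time $T/4$, a *cycle* starts whenever the phase first enters an interval $[(2i-1)\pi,2i\pi]$. A cycle lasts at most $80P$ steps, and $\phi=0$ at its first $P+1$ iterates. Each complete cycle has at least $P$ iterates with $\phi\ge1/2$.

Write $h_t=\partial_yF(x_t)$ and $Y_t=\sum_{i\le t}\beta^{t-i}h_i$. A cycle starting at $t_0$ is *active* if $t_0>T/2$ and there was a spike in $[t_0-H/4,t_0)$. During the first $P$ steps of each cycle, move the registers as follows.

- Move $r/\rho$ to the integer nearest $y_{t_0}/\delta$ among those within distance $2$ of its current value.
- If the cycle is inactive, move $q$ to $0$. If it is active, move $q$ to $-\rho$ when $Y_{t_0-1}>0$, and to $\rho$ otherwise.

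Hold the registers still at all other times.

*Step 4: the script does not stop on $\mathcal E\cap\mathcal B$.* We argue by induction on time. Each bound on a new iterate uses $(\ast)$ only at earlier iterates.

Within a cycle, the values $h_t$ oppose the sign of $Y_{t_0-1}$ and have total modulus at most $80P\mu$. Hence $|Y_t|\le80P\mu$ at all times. Outside active cycles, $h_t=0$. Let $t_0$ be the start of the latest active cycle. Since $\beta^{-80P}=O(1)$,
$$|Y_t|+|h_t|\lesssim P\mu\,\beta^{t-t_0}.$$
The spike that activated this cycle occurred after time $T/4$. The two bounds in Lemma 8(1) therefore give $\hat b_t\gtrsim B\beta^{(t-t_0)/p}$ in the coordinate $y$.

In that coordinate, $\hat n_t=(\beta Y_t+h_t)/(WZ_t)+N_t$, and the first term is zero before the first active cycle. On $\mathcal B$, for $t\ge T/4$, we obtain
$$\frac{|\hat n_t|}{\hat b_t}\lesssim\frac{P\mu}{HB}+H^{-a}\log(eT)\lesssim\big(c_2+\mu\log^2(eT)\big)\frac A\mu.$$
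The implied constants do not depend on $c_2$. Choose $c_2$ and $c$ so that this ratio is at most $\nu/(3840\mu)$. Then $y$ moves by at most $\delta$ in each cycle.

Suppose a cycle starts with lag $E_0$. From the end of the register move through the start of the next cycle,
$$|E|\le\max\{|E_0|-2,\tfrac12\}+1=\max\{|E_0|-1,\tfrac32\}.$$
Before the first cycle we have $h_t=0$, and that cycle starts with $r=0$. Its initial lag is thus at most
$$\frac{32\bar\gamma}\delta\sum_{t\le T}|N_t|\lesssim\frac TP\,\mu\log^2(eT).$$
At least $T/(400P)$ cycles finish before time $T/2$. For small $c$, the lag has therefore fallen to $3/2$ before any cycle is active. This proves $(\ast)$.

On $\mathcal E$ we have $z_t\ge X_{t-1}/6$ and $\tau_t\le X_{t-1}$, so $F_0\ge\nu X_{t-1}/12-|\Pi|$. The term $\Pi$ is nonzero only for $t>T/2$, when $X_{t-1}\ge\bar\gamma T/18\ge\ell$. By (11), $F_0\ge0$. The induction is complete.

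*Step 5: the value.* Divide $(T/2,T]$ into consecutive blocks of $\lfloor H/8\rfloor$ steps, discarding any remainder. There are at least four blocks, and each contains a spike with probability at least $1/2$. Let $U$ be the fraction of blocks, excluding the last, that contain a spike. Then $\mathbb E[U\mathbf 1_{\mathcal B}]\ge1/4$.

On $\mathcal E\cap\mathcal B$, the block after a block with a spike contains $\gtrsim H/P$ complete active cycles. By (11), each has at least $P$ iterates with $|\partial_yF|\ge\mu/4$. The time average of the gradient norm is therefore $\gtrsim\mu U$. Since $\mathcal E$ is independent of $(U,\mathcal B)$, the value is $\gtrsim\mu$. ∎

### E. Proof of Theorem 3

*Upper bounds.* Apply the descent inequality to a step of length $r_0=\min\{R,1/(1+L_1)\}$ against the gradient. It gives $\|\nabla F(x_1)\|_2\le2\Delta/r_0+L_0r_0$, so (2) is uniform over the problem class.

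If $\kappa>0$, take
$$W=CW_*,\qquad\gamma=\frac{c\epsilon}{WdL_0},\qquad T=\Big\lceil\frac{C\Delta\Sigma W^\theta}{\gamma\epsilon^2}\Big\rceil.$$
As $\epsilon\to0$, we have $\lambda_d\asymp\lambda(Q)$ and $W/T=O(\epsilon^3)$. The hypotheses of Theorem 2 then hold, and each term in (2) is a small multiple of $\epsilon$. This proves the upper bound in part (1).

If $\kappa=0$, then $p>1$. Take $W=T^{1/4}$ and $\gamma=T^{-1/2}$. The third term in (2) has order $\Sigma(\log T)^{-a/2}$, and the other terms decay polynomially.

*Lower bounds.* Let $\Delta_0=L_0\Delta/\sigma^2$ be the normalized gap, and use the notation of Subsection D. Note that $AB=H^{-\kappa}\lambda(H)^{-a}$. If $\kappa<0$, then $AB\gtrsim1$. If $\kappa=0$, then $AB\ge(\log eT)^{-a}$. Lemmas 6 and 9 give parts (3) and (2).

Let $\kappa>0$, and suppose that $\mathcal R(T,\gamma,\beta)\le\epsilon$. Since $\Delta_0Q^2=dL_0\Delta/\epsilon^2$, we must prove $T\gtrsim\Delta_0Q^3W_*^{1+\theta}$. We may assume $T\le\Delta_0Q^3W_*^{1+\theta}$. For small $\epsilon$, this gives $\log T\lesssim\log Q$ and $\lambda(H)\lesssim\lambda(Q)$.

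By Lemma 6, every script has value $O(1/Q)$. Set $\mu=C'/Q$ with $C'$ sufficiently large. For small $\epsilon$, Lemma 9 forces
$$AB\le\mu^2,\qquad T\ge\frac{B\Delta_0}{\bar\gamma\mu^2}.$$
The first inequality implies $H\gtrsim W_*$. The first and third hypotheses of Lemma 10 now hold, while its conclusion is impossible by the choice of $C'$. Its second hypothesis must fail, so
$$\bar\gamma H\lesssim\mu^5/(AB)^2.$$
Combining these inequalities,
$$T\gtrsim\Delta_0\mu^{-7}HB(AB)^2\asymp\Delta_0Q^7H^{1+\theta-2\kappa}\lambda(H)^{-2a}.$$
The exponent of $H$ is nonnegative because $\kappa\le1/2$. We may therefore replace $H$ by $W_*$ and $\lambda(H)$ by $\lambda(Q)$. Finally, $W_*^{-\kappa}\lambda(Q)^{-a}=Q^{-2}$, so
$$T\gtrsim\Delta_0Q^3W_*^{1+\theta}=\frac{dL_0\Delta}{\epsilon^2}\,Q\,W_*^{1+\theta}.\qquad∎$$
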